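# Exact restoration of control inputs under homomorphic encryption: The memory cost of zooming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Ma, Kim and Xu encrypt a pre-given controller without re-encryption when the zooming-in factor of the quantizer exceeds the closed-loop spectral radius and scales the controller's state matrix $F$ to integers. We determine how far this condition can be relaxed and what it costs to violate it. We consider a stabilizing rational controller with zero reference and a minimal closed loop. The quantization step shrinks at an average rate $\omega$ through finitely many rational factors. Suppose that sensor errors of up to a sufficiently large fixed number of quantization steps must be tolerated. Then the least memory with which an actuator restores the control input exactly, over all cryptosystems, finite moduli and zooming schedules of rate $\omega$, grows by
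$$\sum_i\log^+(\rho_i/\omega)+\sum_i\log^+(\omega/s_i)$$
bits per time step. Here $\rho_i$ are the moduli of the closed-loop poles and $s_i$ are arithmetic invariants of $F$. No memory is needed if $\max_i\rho_i<\omega\le\min_i s_i$, a range that can be much larger than the known one. When the above rate is positive, even an error that vanishes relative to the quantization step requires unbounded memory. A weaker threshold is proved without sensor noise, for unstable single-output processes and constant factors.

## I. Introduction

Homomorphic encryption (HE) allows a remote computer to evaluate a control law without seeing the signals [2]. Its messages are integers modulo a finite $q$. A dynamic controller whose state matrix $F$ is not an integer matrix produces new fractional digits at every step, so its direct fixed-point implementation eventually overflows [3].

Most remedies modify the control law. They round and re-encrypt the control input [4], reset the state [5], pass to a time-varying approximation [6], or redesign the controller with integer coefficients [7]. Another line of work combines dynamic quantization with an actuator that restores the control input exactly from its residue modulo $q$ [8], [9].

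In this line, Feng, Ma, Kim and Xu [1] use the zooming-in factor $\omega$ itself to make $F/\omega$ an integer matrix. Their preliminary design requires $\rho_c<\omega\le s_F$. Here $\rho_c$ is the closed-loop spectral radius, and $s_F$ is the largest rational in $(0,1]$ for which $F/s_F$ is an integer matrix. Their main design removes the requirement $\omega>\rho_c$. It adds a deadbeat observer and lets the actuator keep exact copies of the observer and controller states.

This raises a question: is the interval $(\rho_c,s_F]$ a feature of one algorithm, or must every actuator pay for leaving it? The negative results in [3], [10] and [1, Remark 1] concern particular realizations or restoration rules, so they do not answer it.

We answer it in terms of the number of bits stored by the actuator. We assume a zero reference and a minimal closed loop. The zooming factor may switch among finitely many rational values, with geometric mean $\omega$. To $F$ we attach numbers $s_1\le s_2\le\cdots$ with $s_1\ge s_F$, and we define
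$$h(\omega):=h_c(\omega)+h_F(\omega),\qquad h_c(\omega):=\sum_i\log^+\frac{\rho_i}{\omega},\qquad h_F(\omega):=\sum_i\log^+\frac{\omega}{s_i}.\tag{1}$$
The first term is the cost of zooming faster than the loop converges. The second is the cost of zooming too slowly to absorb the denominators of the powers of $F$.

As a preliminary result, we show that a memoryless actuator suffices when $\rho_c<\omega\le s_1$. The main result states that the optimal memory for exact restoration is $h(\omega)t+o(t)$ bits at time $t$, provided that the tolerated sensor error is a sufficiently large multiple of the quantization step. A positive fraction of this bound persists for every multiple above one. Additive HE attains the bound without re-encryption, and neither re-encryption nor fully homomorphic encryption can improve it. Finally, we treat noise-free measurements of an unstable single-output process. If $\rho_c>2s_1$, every constant rational factor forces linear growth of the memory.

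The term $h_c$ has the form of the data-rate theorem [11], although it involves closed-loop poles and storage. Counting digit expansions at the real and $p$-adic places is the idea behind Yuzvinskii's entropy formula [12], [13]. Related growth rates, including Peters' result for large digit sets, are discussed in [14]. The characterization of Pisot bases by finite automata, due to Berend and Frougny, is discussed in [15]. These works concern a fixed map and freely chosen digits. In our problem the digits are constrained by feedback, the actuator may perturb the loop, and the scaling varies with time and is optimized.

Section II formulates the problem. Section III gives the design and the lower bounds. Sections IV and V contain examples and conclusions.

**Notation.** Logarithms are to base 2, and $\log^+a:=\log\max\{1,a\}$. We write $\|\cdot\|$ for the $\infty$-norm, $\mathbb B$ for its unit ball, and $Q$ for rounding to the nearest integer. The relation $f\lesssim g$ means $f\le cg$ for a constant $c$ independent of time and of the trajectory, and $f\asymp g$ means $f\lesssim g\lesssim f$. For a prime $p$, the valuation $\operatorname{ord}_p$ and the absolute value $|a|_p=p^{-\operatorname{ord}_pa}$ are extended to the algebraic closure of $\mathbb Q_p$. Every nonzero rational $a$ satisfies the product formula $\prod_p|a|_p=1/|a|$.

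## II. Framework

### A. Preliminaries of additively homomorphic encryption

Our design uses a cryptosystem with message space $\mathbb Z_q$ and operations $\oplus$ and $\cdot$ such that, modulo $q$,
$$\mathbf{Dec}(\mathbf{Enc}(a))=a,\qquad \mathbf{Dec}(\mathbf c_1\oplus\mathbf c_2)=\mathbf{Dec}(\mathbf c_1)+\mathbf{Dec}(\mathbf c_2),\qquad \mathbf{Dec}(T\cdot\mathbf c)=T\,\mathbf{Dec}(\mathbf c)$$
for integer matrices $T$ and any number of operations. The Paillier cryptosystem [16] is an example. A rational $a/b$ with $b$ coprime to $q$ is encoded as $ab^{-1}\bmod q$, as in [17]. This encoding respects sums and products.

### B. Problem formulation

The process is
$$x_p(t+1)=Ax_p(t)+Bu^a(t),\qquad y_p(t)=Cx_p(t),\qquad \|x_p(0)\|\le C_0,\tag{2}$$
with real matrices, $C_0>0$, $x_p\in\mathbb R^n$ and $y_p\in\mathbb R^v$. The input $u^a\in\mathbb R^w$ is the one applied by the actuator. The pre-given controller has rational matrices and zero reference. Under dynamic quantization it reads
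$$x(t+1)=Fx(t)+l(t)Gz(t),\qquad u(t)=Hx(t)+l(t)Jz(t),\qquad x(0)=0\in\mathbb R^{n_x}.\tag{3}$$
The sensor reading $z(t)\in\mathbb Z^v$ satisfies
$$\|e(t)\|\le\Delta,\qquad e(t):=z(t)-y_p(t)/l(t),\tag{4}$$
where $\Delta\ge1/2$ accounts for rounding and measurement noise. Unless stated otherwise, the range of the quantizer is unlimited, as in [1, Section III-A]. A *run* is a solution of (2)–(4).

A *schedule of rate* $\omega\in(0,1)$ is a sequence of positive rationals $l(t)$ such that $l(t)^{1/t}\to\omega$ and the factors $l(t+1)/l(t)$ take finitely many values. Individual factors may exceed one.

Put $\xi:=(x_p,x)$, $N:=n+n_x$, $d:=(u^a-u)/l$, and
$$A_o:=\begin{bmatrix}A&BH\\0&F\end{bmatrix},\quad B_o:=\begin{bmatrix}BJ\\G\end{bmatrix},\quad B_d:=\begin{bmatrix}B\\0\end{bmatrix},\quad A_{\rm cl}:=A_o+B_o[C\ \ 0],\quad C_o:=[JC\ \ H].$$
Then
$$\xi(t+1)=A_o\xi(t)+l(t)\big(B_oz(t)+B_dd(t)\big),\tag{5a}$$
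$$\xi(t+1)=A_{\rm cl}\xi(t)+l(t)\big(B_oe(t)+B_dd(t)\big),\qquad u^a(t)=C_o\xi(t)+l(t)\big(Je(t)+d(t)\big).\tag{5b}$$
Let $\rho_c=\rho_1\ge\dots\ge\rho_N$ be the moduli of the eigenvalues of $A_{\rm cl}$. The following is assumed throughout.

**Assumption 1.** We have $\rho_c<1$, and $(A_{\rm cl},B_o,C_o)$ is controllable and observable.

By the eigenvector test, $(A_o,B_o)$ and $(F,G)$ are then controllable, and $(F,H)$ and $(A,C)$ are observable.

**Schemes and their memory:** In a *scheme*, the actuator receives at time $t$ a message $\gamma(t)$ from a fixed finite alphabet. The message may be any function of $z(0),\dots,z(t)$. The actuator has a state $\sigma(t)\in\mathcal S_t$, with $\sigma(0)$ fixed. Both $u^a(t)$ and $\sigma(t+1)$ are arbitrary functions of $(t,\sigma(t),\gamma(t))$. The *memory* is
$$M(t):=\log|\mathcal S_t|.$$
The clock, the model and all computation are free of charge. Thus the definition covers every cryptosystem with a finite modulus and any fixed number of decrypted messages per step. It also covers re-encryption, because whatever the actuator sends back is a function of the readings.

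Let $\varepsilon(t)\in[0,1]$ be nonincreasing. A scheme has *accuracy* $\varepsilon$ if $\|u^a(t)-u(t)\|\le\varepsilon(t)l(t)$ in every run. It is *exact* if this holds with $\varepsilon=0$. In either case $\xi(t)\to0$ by (5b).

**Objectives:**

1. Find the rates $\omega$ for which an exact scheme needs no memory.
2. For every $\omega$, find the smallest growth rate of $M(t)$.

## III. Controller design and memory bounds

### A. A preliminary result

For each prime $p$, list the valuations $\operatorname{ord}_p$ of the eigenvalues of $F$ as $\nu_{p,1}\le\dots\le\nu_{p,n_x}$. They can be read from the Newton polygon of the characteristic polynomial. Define
$$s_i:=\prod_p p^{\nu_{p,i}},\qquad i=1,\dots,n_x.\tag{6}$$
Zero eigenvalues give $s_i=\infty$. For the other indices, only finitely many factors differ from one. The eigenvalues of $F/s_F$ are algebraic integers, so $\nu_{p,1}\ge\operatorname{ord}_ps_F$ for all $p$. Hence $s_1\ge s_F$.

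We now choose a schedule of a given rate $\omega$. Fix a finite nonempty set $\mathcal P_0$ of primes outside which all $\nu_{p,i}$ are $0$ or $\infty$. Let $j$ be the number of indices with $s_i<\omega$, and put $\nu_{p,0}:=-\infty$ and $\nu_{p,n_x+1}:=\infty$. By the intermediate value theorem, there are reals $a_p$, zero outside $\mathcal P_0$, such that
$$\nu_{p,j}\le a_p\le\nu_{p,j+1}\ \text{ for all }p,\qquad \prod_pp^{a_p}=\omega.\tag{7}$$
Set
$$l(t):=\prod_{p\in\mathcal P_0}p^{\lfloor a_pt\rfloor}.\tag{8}$$
This is a schedule, and $l(t)\asymp\omega^t$.

For any schedule and $t\ge N$, consider the sets
$$\mathcal E_t:=\Big\{\sum_{k<t}\frac{l(k)}{l(t)}A_{\rm cl}^{t-1-k}B_oe(k):\|e(k)\|\le1\Big\},\qquad
\Gamma_t:=\Big\{\sum_{k<t}\frac{l(k)}{l(t)}F^{t-1-k}Gz(k):z(k)\in\mathbb Z^v\Big\}.\tag{9}$$
The symmetric convex body $\mathcal E_t$ describes the range of $\xi(t)/l(t)$, and the lattice $\Gamma_t$ contains $x(t)/l(t)$. Let $V_t$ be the volume of $\mathcal E_t$. Let $D_t$ be the density of $\Gamma_t$, that is, the inverse of its covolume.

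**Lemma 1.** For every schedule of rate $\omega$, there are $c>0$ and an integer $b_0\ge1$ such that, for $t\ge N$:

(a) $\mathcal E_t$ contains $c\mathbb B$ and $cA_{\rm cl}^{t-N}\mathbb B/l(t)$, and $\log V_t=h_c(\omega)t+o(t)$.

(b) $\Gamma_t\supset b_0\mathbb Z^{n_x}$, and $\log D_t\ge h_F(\omega)t-o(t)$.

(c) If the schedule is (8), then $\log D_t\le h_F(\omega)t+O(1)$.

The proof is in the Appendix. By (b), a half-open cube of side $b_0$ contains exactly $b_0^{n_x}D_t$ points of $\Gamma_t$. Hence a set of bounded diameter contains $\lesssim D_t$ of them.

Call $q$ *admissible* if it is coprime to the denominators of $F,G,H,J$ and to the numerators and denominators of all $l(t)$. This excludes only finitely many prime divisors. The sensor sends $\mathbf y(t):=\mathbf{Enc}(l(t)z(t)\bmod q)$, and the encrypted controller is
$$\mathbf x(t+1)=\mathbf F\cdot\mathbf x(t)\oplus\mathbf G\cdot\mathbf y(t),\qquad \mathbf u(t)=\mathbf H\cdot\mathbf x(t)\oplus\mathbf J\cdot\mathbf y(t).\tag{10}$$
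Here $\mathbf x(0)=\mathbf{Enc}(0)$, and the bold matrices are the pre-given ones modulo $q$. By induction, $\mathbf{Dec}(\mathbf u(t))=u(t)\bmod q$.

The actuator applies the Cayley–Hamilton prediction of [9] twice. The recurrence of $F$ supplies the fine digits of $u(t)$, and that of $A_{\rm cl}$ supplies the coarse digits. Write
$$\lambda^n\det(\lambda I-F)=\lambda^N+\sum_{i=1}^Nf_i\lambda^{N-i},\qquad \det(\lambda I-A_{\rm cl})=\lambda^N+\sum_{i=1}^Ng_i\lambda^{N-i}.$$
With an integer $b\ge1$ and $u^a(k):=0$ for $k<0$, the actuator computes
$$\begin{aligned}
r(t)&=\frac b{l(t)}\Big(\mathbf{Dec}(\mathbf u(t))+\sum_if_iu^a(t-i)\Big)\bmod q,\\
\hat m(t)&=\frac b{l(t)}\sum_i(f_i-g_i)u^a(t-i),\\
u^a(t)&=\frac{l(t)}b\Big(r(t)-q\Big\lfloor\frac{r(t)-\hat m(t)+q/2}q\Big\rfloor\Big)-\sum_if_iu^a(t-i).
\end{aligned}\tag{11}$$

**Proposition 1.** Fix $\Delta$ and $C_0$.

(a) For every schedule, there is $b$ such that (10)–(11) is exact for all sufficiently large admissible $q$.

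(b) Suppose that $\rho_c<\omega\le s_1$ and the schedule is (8). Then, for all sufficiently large admissible $q$, (10) admits an exact actuator with $M(t)=0$, and a quantizer of finite range suffices.

The proof is in the Appendix.

**Remark 1.** The ratio $s_1/s_F$ can be arbitrarily large. If $F$ has characteristic polynomial $\lambda^{n_x}-1/p$, then $s_1=p^{-1/n_x}$. If $F/a$ is similar to an integer matrix for a rational $a>0$, then $1/(pa^{n_x})$ is an integer, which forces $a\le1/p$. Thus no change of coordinates recovers this gain with a constant rational factor.

### B. Main result

Feedback restricts which readings can occur. The next lemma shows that, once $\Delta$ is large enough, the size constraint $\mathcal E_t$ and the arithmetic constraint $\Gamma_t$ are essentially the only restrictions on the state.

**Lemma 2.** For every schedule there are constants $\Delta_0\ge2$ and $C_1$ with the following property. Let each $d(k)$ be any function of $z(0),\dots,z(k)$ with $\|d(k)\|\le1$. Let $t\ge N$ and $(\eta_p,\eta)\in\mathcal E_t$ with $\eta\in\Gamma_t$. Then some run with $x_p(0)=0$ and $\Delta=\Delta_0$ satisfies
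$$x(t)=l(t)\eta,\qquad \|x_p(t)/l(t)-\eta_p\|\le C_1.$$

**Proof.** By (9), there is a solution $\xi^*$ of (5b), with $d=0$ and $\|e^*(k)\|\le1$, that goes from $0$ to $l(t)(\eta_p,\eta)$. It solves (5a) with the real input $z^*:=e^*+Cx_p^*/l$. There is also an integer sequence $z^0$, of uncontrolled size, whose controller trajectory $x^0$ goes from $0$ to $l(t)\eta$. We construct readings that follow the first trajectory in size and the second in congruence class.

Divide $[0,t)$ into blocks of lengths between $N$ and $2N$. On a block $[k,k')$, stack the readings into a vector $Z$, and define $Z^*$ and $Z^0$ likewise. Let $PZ$ and $RZ$ be the contributions of $Z$ to $\xi(k')/l(k')$ and $x(k')/l(k')$ in (5a). By controllability, $P$ and $R$ have right inverses $P^+$ and $R^+$. We take $R^+$ rational.

Since the schedule has finitely many factors, only finitely many types of block occur. We can therefore fix positive integers $b_1,b_2$ such that
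$$b_1R^+,\qquad b_1R^+F^{k'-k}\,l(k)/l(k'),\qquad b_2R/b_1$$
are integer matrices for every block. At the block boundaries we maintain
$$x(k)-x^0(k)\in b_1l(k)\mathbb Z^{n_x},\qquad \|\xi(k)-\xi^*(k)\|\le C_2l(k),\tag{12}$$
with a constant $C_2$ specified below.

Both relations hold at $k=0$. Assume them at $k$, and put
$$Z_1:=Z^0-R^+F^{k'-k}\frac{x(k)-x^0(k)}{l(k')},\qquad Z_2:=Z^*-P^+A_o^{k'-k}\frac{\xi(k)-\xi^*(k)}{l(k')}.$$
The vector $Z_1$ has integer entries and would give $x(k')=x^0(k')$. The real vector $Z_2$ would give $\xi(k')=\xi^*(k')$ if $d$ were zero.

Choose an integer vector $Z\equiv Z_1\pmod{b_2}$ with $\|Z-Z_2\|\le b_2$. Then
$$(x(k')-x^0(k'))/l(k')=R(Z-Z_1)\in b_1\mathbb Z^{n_x}.$$
Moreover, $(\xi(k')-\xi^*(k'))/l(k')$ equals $P(Z-Z_2)$ plus the contribution of $d$ on this block. It is bounded by a constant that does not depend on the error at time $k$. Taking this constant as $C_2$ proves (12) at $k'$.

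On the last block we have $x^0(t)=x^*(t)$, and $d$ does not enter the controller equation. Hence $\zeta:=R(Z-Z_1)=R(Z-Z_2)$ is bounded and belongs to $b_1\mathbb Z^{n_x}$. On that block we use $Z-R^+\zeta$ in place of $Z$. This is a bounded integer correction, and it gives $x(t)=l(t)\eta$.

By (12) and the definition of $Z_2$, the difference $z-z^*$ is uniformly bounded. By (5a), so is $(\xi-\xi^*)/l$ up to time $t$. Therefore
$$e=e^*+(z-z^*)-C(x_p-x_p^*)/l$$
is bounded by a constant $\Delta_0$. From time $t$ on, take $z=Q(y_p/l)$. ∎

We will count the values of the *window* $U(t):=(u^a(t),\dots,u^a(t+N-1))$.

**Lemma 3.** Let $t\ge N$. Consider runs that satisfy $\|d(k)\|\le\varepsilon(k)$ and share the same window $U(t)$. Their values of $\xi(t)/l(t)$ lie in a set of bounded diameter, and $x(t)$ takes $\lesssim\max\{1,\varepsilon(t)D_t\}$ values.

**Proof.** The first claim follows from (5b), since $(A_{\rm cl},C_o)$ is observable and $e,d$ are bounded. By (4) and (5b), the integer readings $z(t),\dots,z(t+N-1)$ then have boundedly many possible values. Fix them as well.

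The outputs $u(t),\dots,u(t+N-1)$ are known to within $\lesssim\varepsilon(t)l(t)$. Since $(F,H)$ is observable, $x(t)/l(t)$ lies in a set $X\subset\Gamma_t$ of diameter $\delta\lesssim\varepsilon(t)$.

If $|X|\ge2$, let $g$ be a difference of two points of $X$ with $\|g\|=\delta$. The translates $X+2ig$, for integers $0\le i\le1/\delta$, are disjoint subsets of $\Gamma_t$. Their union has bounded diameter, so $|X|/\delta\lesssim D_t$. ∎

**Theorem 1.** Let Assumption 1 hold, let $\omega\in(0,1)$, and let $h$ be given by (1) and (6).

1) Take the schedule (8). For all $\Delta$ and $C_0$, the scheme (10)–(11) with a suitable finite $q$ is exact and can be realized with $M(t)\le h(\omega)t+o(t)$.

2) Take any schedule of rate $\omega$, and let $\Delta\ge\Delta_0$, where $\Delta_0$ is given by Lemma 2. Every scheme of accuracy $\varepsilon$ satisfies
$$M(t)\ge h_c(\omega)t+\min\Big\{h_F(\omega)t,\ \log\frac1{\varepsilon(t)}\Big\}-o(t).\tag{13}$$
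In particular, every exact scheme has $M(t)\ge h(\omega)t-o(t)$. Furthermore, if $h(\omega)>0$ and $\varepsilon(t)\to0$, then $M(t)\to\infty$.

3) Take any schedule of rate $\omega$ and any $\Delta>1$. Every exact scheme satisfies
$$M(t)\ge \frac{h(\omega)}{\kappa}\,t-o(t),\qquad \kappa:=1+\Big\lceil\log^+\frac{\Delta_0-1}{\Delta-1}\Big\rceil.$$

**Proof.** We prove the three statements in turn.

**Step 1.** Exactness is Proposition 1(a). At time $t$, (11) needs only the window $U(k)$ with $k:=t-N$. The actuator stores the index of this window in the list of its possible values. We count these values for $k\ge N$.

By (5b) and Lemma 1(a), $\xi(k)/l(k)$ lies in a fixed multiple of $\mathcal E_k$. Since $\mathcal E_k$ is convex and contains $c\mathbb B$, this multiple meets $\lesssim V_k$ cubes of the unit grid. Within one cube, $x(k)$ takes $\lesssim D_k$ values, and $z(k),\dots,z(t-1)$ take boundedly many values. These data determine $U(k)$ by (3). Thus $|\mathcal S_t|\lesssim V_kD_k$, and Lemma 1(a),(c) give 1).

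**Step 2.** Fix $x_p(0)=0$. Then $d(k)$ is a function of $z(0),\dots,z(k)$. Redefine it as zero once (4) has been violated, so that $\|d\|\le1$ for every integer sequence. Lemma 2 now applies. Its runs never violate (4), so they are runs of the original scheme.

By averaging over translations, some translate of $\frac12\mathcal E_t$ contains at least $2^{-N}V_tD_t$ points of the lattice $\mathbb Z^n\times\Gamma_t$. Subtracting one of these points from all of them gives equally many lattice points $(\eta_p,\eta)$ in $\mathcal E_t$.

Assign to each such point the run from Lemma 2. By Lemma 3, one window is shared by $\lesssim\max\{1,\varepsilon(t)D_t\}$ of these points. Consequently,
$$\#\{\text{values of }U(t)\}\gtrsim V_t\min\{D_t,1/\varepsilon(t)\}.\tag{14}$$
On the other hand, $U(t)$ is determined by $\sigma(t)$ and $N$ messages, so it takes $\lesssim|\mathcal S_t|$ values. Lemma 1(a),(b) now give (13).

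Both $V_t$ and $D_t$ are bounded away from zero. If $h(\omega)>0$, at least one of them tends to infinity. So (14) also proves the last claim of 2).

**Step 3.** Consider the loop with $u^a=u$ and $x_p(0)=0$. The error sequence $e$ and the window $U(t)$ depend linearly on $z$, and $e(k)-z(k)$ depends only on earlier readings. Let $W(\Delta')$ be the set of windows at time $t$ over the runs with error bound $\Delta'$. The count in Step 2, with $d=0$, gives $|W(\Delta_0)|\gtrsim V_tD_t$.

Let $z$ have error $e$ with $\|e(k)\|\le\Delta'$. By rounding one step at a time, choose an integer sequence $z'$ whose error satisfies $\|e'(k)-e(k)/2\|\le1/2$. Then $z'$ has error at most $(\Delta'+1)/2$, and $z-2z'$ has error at most $1$. Hence
$$W(\Delta')\subset2W\big((\Delta'+1)/2\big)+W(1).$$
Each application halves $\Delta'-1$. After $\kappa-1$ applications, and because $W(1)\subset W(\Delta)$, we obtain $|W(\Delta_0)|\le|W(\Delta)|^\kappa$. Since $|W(\Delta)|\lesssim|\mathcal S_t|$, statement 3) follows. ∎

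**Corollary 1.** We have $h(\omega)=0$ if and only if $\rho_c\le\omega\le s_1$. Moreover,
$$\min_{0<\omega<1}h(\omega)=\sum_{i=1}^{n_x}\log^+\frac{\rho_i}{s_i}.\tag{15}$$
If $\rho_c<s_1$, some schedule admits a memoryless exact scheme. If $\rho_c>s_1$ and $\Delta>1$, the memory of every exact scheme grows at least linearly under every schedule.

**Proof.** The first claim is immediate from (1). The inequality
$$\log^+(\rho_i/\omega)+\log^+(\omega/s_i)\ge\log^+(\rho_i/s_i)$$
gives one direction of (15). Let $k$ be the number of indices with $\rho_i>s_i$, and put $s_0:=0$, $\rho_0:=1$ and $s_{n_x+1}:=\infty$. The interval
$$\big[\max\{s_k,\rho_{k+1}\},\ \min\{\rho_k,s_{k+1}\}\big]$$
meets $(0,1)$, and there $h(\omega)=\sum_{i\le k}\log(\rho_i/s_i)$. The remaining claims follow from Proposition 1(b) and Theorem 1(3). ∎

In the boundary case $\rho_c=s_1$, we claim only that $M(t)=o(t)$ is achievable.

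**Remark 2.** The proofs of the lower bounds use only that the sensor quantizes a fixed linear function of $\xi$, that the resulting closed loop is minimal, and that the controller is observable. They therefore apply to the main design of [1], whose sensor quantizes the observer's output error, whenever its enlarged loop with zero reference meets these conditions. The enlarged loop retains the poles of the pre-given one. For large $\Delta$, exact restoration in that design then costs at least $h_c(\omega)$ bits per step. This is the price of decoupling $\omega$ from $\rho_c$.

**Remark 3.** Theorem 1(3) fails in general for $\Delta<1$. Suppose that $\rho(A)<\omega$, $l(t)\asymp\omega^t$ and $C_0$ is small. Then $z\equiv0$ is the only possible sequence of readings, whatever the controller is.

The last example has a stable process. For an unstable process, the unknown initial state can take over the role of the noise.

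**Theorem 2.** Let Assumption 1 hold with $v=1$. Let $z(t)=Q(y_p(t)/l(t))$ and $l(t)=l(0)\omega^t$, where $\omega\in(0,1)$ is rational and $\omega<\rho(A)$. Suppose that $\omega>s_1$ or $\omega<\rho_c/2$. Then every scheme that is exact for all $\|x_p(0)\|\le C_0$ satisfies $\liminf_{t\to\infty} M(t)/t>0$. If $\rho(A)\ge1$ and $\rho_c>2s_1$, this applies to every rational $\omega\in(0,1)$.

**Proof.** We construct exponentially many runs and then show that few of them share a window.

**Step 1.** Let $a$ be an eigenvalue of $A$ with $|a|=\rho(A)$, and put $\beta:=|a|/\omega>1$. Since $(A,C)$ is observable, the real part of a suitably scaled eigenvector is a vector $\zeta$ such that $\|\zeta\|\le C_0$ and $CA^k\zeta$ is a fixed nonzero multiple of $\operatorname{Re}a^k$. Then
$$\|A^k\zeta\|/l(k)\lesssim\beta^k,\qquad \max_{i\in\{k,k+1\}}|CA^i\zeta|/l(i)\gtrsim\beta^k.$$

Use the initial states $\theta\zeta$ with $\theta\in[0,1]$. A *$k$-interval* is an interval of $\theta$ on which $z(0),\dots,z(k-1)$ are constant. Its *size* is $\beta^k$ times its length. On a $k$-interval, $x_p(i)$ is affine in $\theta$ with slope $A^i\zeta$ for each $i\le k$. The two estimates above therefore give constants $L$ and $K$ such that every $k$-interval has size at most $L$ and is cut by $z(k)$ into at most $K$ pieces.

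Fix a small $\tau>0$, to be specified in Step 2. Choose $\tau'>0$ with $1-K\tau'/\tau\ge\beta^{-1/2}$, and then $\alpha\in(0,1]$ with $2(\tau'/L)^\alpha\ge1$. Starting from $[0,1]$, we build a tree. The children of a $k$-interval are chosen as follows, with all sizes measured at level $k$.

- If its size is at most $\tau$, keep all its pieces.
- If its size exceeds $\tau$ and exactly one piece has size above $\tau'$, keep that piece.
- Otherwise, take two pieces of size above $\tau'$ with no such piece between them. From each, keep a subinterval of size $\tau'$ at the end facing the other.

These cases are exhaustive because $K\tau'<\tau$. The children are $(k+1)$-intervals, so their sizes gain a factor $\beta$. In the first case, subadditivity shows that the sum of the $\alpha$-th powers of the sizes grows by a factor of at least $\beta^\alpha$. In the second case the factor is at least $\beta^{\alpha/2}$. In the third it is at least $2(\beta\tau'/L)^\alpha\ge\beta^\alpha$. Since sizes never exceed $L$, level $t$ contains $\gtrsim\beta^{\alpha t/2}$ intervals. Pick one run from each.

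**Step 2.** Let $\delta$ denote the difference between two of these runs, and let $k<t$ be the first time at which their readings differ. By construction, $\beta^k|\delta\theta|\le\tau$, so $\|\delta\xi(k)\|/l(k)=O(\tau)$. Also, $|\delta e(i)|\le1$ for all $i$. For small $\tau$ it follows that $|\delta z(k)|=1$ and $|\delta e(k)|\ge1-O(\tau)$.

If $\omega>s_1$, then by (6) there are a prime $p$ and an eigenvalue $\lambda$ of $F$ with $|\omega/\lambda|_p<1$. Normalize a left eigenvector $\phi$ by $\phi G=1$, which controllability permits. Then
$$\phi\,\delta x(t)=l(0)\lambda^{t-1}\sum_{i=k}^{t-1}(\omega/\lambda)^i\delta z(i)\ne0,$$
because the first term is $p$-adically larger than all the others. Thus the chosen runs have distinct states $x(t)$.

If $\omega<\rho_c/2$, take a left eigenvector $\phi$ of $A_{\rm cl}$ for an eigenvalue of modulus $\rho_c$, normalized by $\phi B_o=1$. For small $\tau$, (5b) gives
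$$|\phi\,\delta\xi(t)|\ge\rho_c^{t-1-k}l(k)\Big(1-O(\tau)-\sum_{i\ge1}(\omega/\rho_c)^i\Big)\gtrsim l(t).$$
Thus the states $\xi(t)/l(t)$ of the chosen runs are uniformly separated.

In both cases, Lemma 3 with $\varepsilon=0$ shows that boundedly many of the runs share a window. Hence $|\mathcal S_t|\gtrsim\beta^{\alpha t/2}$. Finally, if $\rho_c>2s_1$, every $\omega$ falls under one of the two cases. ∎

**Discussion on overheads and scope:** The controller (10) sends $w$ ciphertexts per step and nothing to the sensor. The main design of [1], which also handles a nonzero reference, sends up to $n+n_x+w$ ciphertexts to the actuator and requires the sensor to decrypt.

The rule (11) uses the exact closed-loop characteristic polynomial. The upper bound in Theorem 1 counts stored bits, and we make no claim about the cost of computing the stored index. The lower bounds do not conflict with [4]–[7], which alter or approximate the law (3). They show that, when $h(\omega)>0$ and $\Delta\ge\Delta_0$, bounded memory cannot make the deviation from (3) vanish relative to $l(t)$.

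## IV. Examples

**A loop that needs a varying factor.** Let $A=1.8$, $B=C=1$, $J=0$, and
$$F=\begin{bmatrix}0&1\\0.5&0\end{bmatrix},\qquad G=\begin{bmatrix}0\\1\end{bmatrix},\qquad H=[1.116\ \ {-1.58}].$$
The closed-loop characteristic polynomial is $(\lambda-0.6)^3$. There is no pole-zero cancellation, so Assumption 1 holds. We have
$$s_F=0.5<\rho_c=0.6<s_1=2^{-1/2}.$$
The preliminary design of [1] is therefore unavailable. Proposition 1(b) gives a memoryless exact actuator with $l(t)=2^{\lfloor-t/2\rfloor}$, which halves the quantization step at every second sample.

**The batch reactor.** The example of [1, Section IV], taken from [5], has the reported value $\rho_c=0.8655$ and
$$100F=\begin{bmatrix}26&-3&-29&31\\-32&124&140&-305\\-45&2&87&-75\\-5&-4&72&-51\end{bmatrix}.$$
The rank conditions of Assumption 1 can be verified by reducing the data modulo 7. The characteristic polynomial of $100F$ is
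$$\lambda^4-186\lambda^3+6841\lambda^2+29448\lambda-572983.$$
Its last two coefficients are coprime, so at each prime at most one root has positive valuation. Hence $s_1=s_2=s_3=0.01$ and $s_4=5729.83$. For this controller, no schedule improves the threshold $s_F=0.01$.

Let $\Delta\ge\Delta_0$. By (15), exact restoration costs at least $\log86.55>6.4$ new bits per step under every schedule. At the rate $\omega=0.9$, the optimum is $3\log90\approx19.5$ bits per step. The constant factor $0.9$ is strictly worse: (14) and the first inequality in (16) below give at least $4\log90\approx26.0$ bits per step.

## V. Conclusions

For minimal loops with zero reference and schedules with finitely many rational factors, we found the optimal growth rate of the actuator memory needed for exact restoration under sufficiently large bounded sensor errors. The sufficient condition $\rho_c<s_F$ of [1] can be relaxed to $\rho_c<s_1$. If $\rho_c>s_1$, the best schedule costs $\sum_i\log^+(\rho_i/s_i)$ bits per step, and no cryptosystem does better.

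The exact rate without measurement noise remains open. Irrational factors and matrix-valued zooming are also outside our results.

## Appendix

**Proof of Lemma 1.** (a) In (9), keep only the last $N$ inputs, or only the first $N$. Controllability and the finiteness of the set of factors give the two inclusions.

Split $\mathbb R^N$ into the real invariant subspaces $X_\rho$ of $A_{\rm cl}$ on which all eigenvalues have modulus $\rho$. For $\rho>0$, the norm of $A_{\rm cl}^{\pm k}$ on $X_\rho$ is at most $\rho^{\pm k}$ times a polynomial in $k$. On $X_0$ the matrix is nilpotent. In addition,
$$\max_{k\le t}|\log l(k)-k\log\omega|=o(t).$$
The two inclusions show that $\mathcal E_t$ contains a ball of $X_\rho$ of radius $\max\{1,\rho/\omega\}^t2^{-o(t)}$. By convexity, it contains $1/N$ times the sum of these balls. Conversely, summing norms in (9) shows that its projection onto $X_\rho$ lies in a ball of radius $\max\{1,\rho/\omega\}^t2^{o(t)}$. Taking volumes proves (a).

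(b) The last $N$ inputs generate one of finitely many rational lattices of full rank. The first $N$ inputs generate the image of a fixed such lattice under $F^{t-N}/l(t)$. Thus, for a suitable $b_0$, the lattice $\Gamma_t$ contains both $b_0\mathbb Z^{n_x}$ and $b_0F^{t-N}\mathbb Z^{n_x}/l(t)$.

Let $\Gamma_{t,p}$ be the closure of $\Gamma_t$ in $\mathbb Q_p^{n_x}$, and normalize Haar measure so that the unit ball has volume one. The product formula, applied to the determinant of a basis of $\Gamma_t$, gives
$$D_t=\prod_p\operatorname{vol}(\Gamma_{t,p}).$$
Choose a finite set $\mathcal P\supset\mathcal P_0$ outside which $F,G$ are $p$-integral and $b_0$ and all $l(k)$ are $p$-adic units. The primes outside $\mathcal P$ contribute the factor one.

Fix $p\in\mathcal P$. Conjugates over $\mathbb Q_p$ have equal valuations. Hence $\mathbb Q_p^{n_x}$ is the direct sum of $F$-invariant subspaces $Y_\nu$ on which all eigenvalues have valuation $\nu$. On $Y_\infty$ the matrix $F$ is nilpotent. For finite $\nu$,
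$$\big\|(F|_{Y_\nu})^{\pm k}\big\|_p\lesssim p^{\mp\nu k}.$$
This follows from the Jordan form over a finite extension, because binomial coefficients have $p$-adic absolute value at most one.

By the two inclusions, $\Gamma_{t,p}$ contains a ball of $Y_\nu$ of radius $\gtrsim\max\{1,p^{-\nu t}/|l(t)|_p\}$. Being a group, it contains the sum of these balls. Therefore
$$D_t\gtrsim\prod_{i=1}^{n_x}\prod_{p\in\mathcal P}\max\Big\{1,\frac{p^{-\nu_{p,i}t}}{|l(t)|_p}\Big\}\ge\prod_{i=1}^{n_x}\max\Big\{1,\frac{l(t)}{s_i^t}\Big\},\tag{16}$$
where the second inequality uses the product formula. This proves (b).

(c) For the schedule (8), we have $|l(k)/l(t)|_p\asymp p^{a_p(t-k)}$. By (9) and the ultrametric inequality, the projection of $\Gamma_{t,p}$ onto $Y_\nu$ lies in a ball of radius $\lesssim\max\{1,p^{(a_p-\nu)t}\}$. By (7), only the indices $i\le j$ can contribute growth, and this holds at every prime. Hence
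$$D_t\lesssim\prod_{i\le j}\prod_{p\in\mathcal P}p^{(a_p-\nu_{p,i})t}=\prod_{i\le j}(\omega/s_i)^t=2^{h_F(\omega)t}.\qquad∎$$

**Proof of Proposition 1.** (a) Set $u$ and $lz$ to zero at negative times. By the Cayley–Hamilton theorem for $F$, the vector $u(t)+\sum_if_iu(t-i)$ is a fixed rational linear function of $l(k)z(k)$, $t-N\le k\le t$. The ratios $l(k)/l(t)$ involved take finitely many rational values. So there is an integer $b\ge1$ such that
$$m(t):=\frac b{l(t)}\Big(u(t)+\sum_if_iu(t-i)\Big)\in\mathbb Z^w\quad\text{for all }t.$$

Assume that $u^a=u$ before time $t$. Then $r(t)=m(t)\bmod q$, and
$$m(t)-\hat m(t)=\frac b{l(t)}\Big(u(t)+\sum_ig_iu(t-i)\Big).$$
For $t\ge N$, the Cayley–Hamilton theorem for $A_{\rm cl}$ expresses the bracket as a fixed linear function of $l(k)e(k)$, $t-N\le k\le t$. For $t<N$, it is bounded in terms of $C_0$ and $\Delta$. Hence $\|m(t)-\hat m(t)\|\le K_0$ for a constant $K_0$ independent of $t$ and $q$.

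If $q>2K_0$, then $m(t)$ is the unique representative of $r(t)$ in $\hat m(t)+[-q/2,q/2)^w$. The last line of (11) selects this representative and returns $u^a(t)=u(t)$. Induction completes the proof.

(b) Since $\omega\le s_1$, Lemma 1(c) shows that $D_t$ is bounded. Thus $b_0\mathbb Z^{n_x}$ has bounded index in $\Gamma_t$, and the vectors $x(t)/l(t)$ have a common denominator. By (3), the vectors $u(t)/l(t)$ also have a common denominator $b'$.

Since $l(t)\asymp\omega^t$ and $\omega>\rho_c$, (5b) bounds $\xi(t)/l(t)$ as long as the earlier inputs were exact. It therefore bounds $z(t)$ and $u(t)/l(t)$, with bounds independent of $q$. For large admissible $q$, the integer vector $b'u(t)/l(t)$ is the representative of
$$\frac{b'}{l(t)}\,\mathbf{Dec}(\mathbf u(t))\bmod q$$
in $[-q/2,q/2)^w$. The actuator recovers it without stored data. ∎
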